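# Factorial Remainder Bounds for the 1/n Expansion of the Bit Error Probability of LDPC Codes on the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $t$ iterations of belief propagation (BP) on the binary erasure channel (BEC), the bit error probability of a low-density parity-check (LDPC) ensemble of block length $n$ has an asymptotic expansion in powers of $1/n$. We bound the error of its first $K$ terms by $(CKT^6/n)^K$ for all $n$, $K$, $t$ and all erasure probabilities, the threshold included. Here $T\le t$ is a settling time of density evolution. The constant $C$ depends only on the degree distribution pair $(\lambda,\rho)$, which is assumed to have bounded degrees, no degree one, and $\lambda'(1)\rho'(0)<1$. A suitable truncation therefore has error $O(e^{-cn/T^6})$. The factor $K^K$ cannot be improved for any of these ensembles. The exponent $6$ cannot be improved at any order when the threshold is nondegenerate, as it is for $(l,r)$-regular ensembles with $l,r\ge3$. The first $K$ coefficients can be calculated with $tK^{O(1)}$ arithmetic operations.

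## I. Introduction

Write $\mathrm{P_b}(n,\epsilon,t)$ for the average bit error probability of an LDPC ensemble with block length $n$, erasure probability $\epsilon$ and $t$ BP iterations. Density evolution [4] gives its limit $\mathrm{P_b}(\infty,\epsilon,t)$ as $n\to\infty$. An exact evaluation at finite $n$ is possible [6], but its cost grows quickly with $n$. For an unlimited number of iterations there are asymptotic formulas in the error floor [8] and in the waterfall [7].

For fixed $t$, Mori, Kasai, Shibuya and Sakaniwa [1] obtained
$$\mathrm{P_b}(n,\epsilon,t)=\mathrm{P_b}(\infty,\epsilon,t)+\frac{\alpha(\epsilon,t)}{n}+o\Big(\frac1n\Big)$$
for regular ensembles, with an $O(t^3)$ algorithm for $\alpha$. The closest later work is by Mori, Tanaka, Kasai and Sakaniwa [2], [3]. They treat irregular ensembles, obtain a remainder of order $n^{-2}$ at fixed $t$, and study $\lim_{t\to\infty}\alpha(\epsilon,t)$ for regular ensembles.

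These analyses keep the neighborhood graphs with at most one cycle. Such graphs are no longer typical once $t$ exceeds a multiple of $\log n$. The approximation nevertheless works well in simulations with larger $t$, and [3] asks for the reason. We give a remainder bound that is explicit in both the iteration number and the order.

*For a pair $(\lambda,\rho)$ with bounded degrees, no degree one and $\lambda'(1)\rho'(0)<1$, and for all $\epsilon\in[0,1]$, $t\ge1$, $K\ge1$ and $n$,*
$$\Big|\mathrm{P_b}(n,\epsilon,t)-\sum_{k<K}\frac{\alpha_k(\epsilon,t)}{n^k}\Big|\le\Big(\frac{CKT^6}{n}\Big)^K,$$
*where $T\le t$ is given by Definition 1 and $C$ depends only on $(\lambda,\rho)$.*

Since $C$ does not depend on $K$, the number of terms may grow with $n$, and the error becomes exponentially small in $n/T^6$.

Several ingredients are known. The sum over neighborhood graphs is the method of [1], [2]. The description of decoding by residual graphs comes from [5], [6], and our normalization by surviving fractions is in the spirit of [10]. Gast, Latella and Massink [9] use a Taylor expansion of one transition to find the first correction in population models, at fixed time or at an exponentially stable equilibrium. Slow passage of peeling near a threshold is studied in [11], [12]. Cauchy estimates on shrinking domains are a standard route to factorial bounds [14], and our lower bounds use classical Richardson extrapolation.

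## II. Main result

Let $\lambda(x)=\sum\lambda_ix^{i-1}$ and $\rho(x)=\sum\rho_ix^{i-1}$ have rational coefficients and node degrees at most $D$. Let $L$ be the variable degree distribution from the node perspective. The block length $n$ runs over the multiples of an integer $n_0$ that makes all node counts integral. The $E=nL'(1)$ sockets on the two sides are matched uniformly at random, and BP treats parallel edges as different edges. We assume throughout that
$$\lambda(0)=\rho(0)=0,\qquad \lambda'(1)\rho'(0)<1. \tag{1}$$
This holds whenever all variable degrees are at least 2 and all check degrees are at least 3.

The letters $c,C$ denote positive constants that depend only on $(\lambda,\rho)$ unless stated otherwise. They may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$.

**Proposition 1 (Density evolution [4]).** Put $U=\epsilon\lambda$, $W(x)=1-\rho(1-x)$ and $f=U\circ W$. Let $x_0=1$, $y_s=W(x_s)$ and $x_{s+1}=U(y_s)$. Then $\mathrm{P_b}(\infty,\epsilon,t)=\epsilon L(y_t)$.

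The threshold $\epsilon_{\rm BP}$ is the supremum of the $\epsilon$ for which $x_s\to0$.

**Definition 1 (Settling time).** Let $T_\epsilon$ be the least integer $m\ge1$ such that $f'(x_s)\le1-1/m$ for all $s\ge m$, or $\infty$ if there is none. Put $T=\min\{t,T_\epsilon\}$.

For fixed $(\epsilon,t)$, let $\alpha_k(\epsilon,t)$ be the coefficient of $n^{-k}$ in the asymptotic expansion of $\mathrm{P_b}(n,\epsilon,t)$. It exists by Lemma 1 below. Thus $\alpha_0=\mathrm{P_b}(\infty,\epsilon,t)$ and $\alpha_1=\alpha$. Define
$$\mathrm{Err}_K(n,\epsilon,t)=\mathrm{P_b}(n,\epsilon,t)-\sum_{k<K}\alpha_k(\epsilon,t)n^{-k}.$$

**Theorem 1 (The remainder).** Under (1) there is a constant $C_*$ such that, for all $n$, $\epsilon\in[0,1]$, $t\ge1$ and $K\ge1$,
$$|\mathrm{Err}_K(n,\epsilon,t)|\le(C_*KT^6/n)^K.$$
In particular $|\mathrm{Err}_K|\le e^{-K}$ whenever $K\le n/(eC_*T^6)$.

Call the threshold *nondegenerate* if, at $\epsilon=\epsilon_{\rm BP}$, the map $f$ has exactly one fixed point $x^*$ in $(0,1]$, and $x^*<1$, $f''(x^*)<0$ and $f'(0)<1$.

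**Proposition 2 (The size of the settling time).** $T_\epsilon$ is bounded on compact subsets of $[0,\epsilon_{\rm BP})$. If the threshold is nondegenerate, then $T_\epsilon\le C|\epsilon-\epsilon_{\rm BP}|^{-1/2}$ near it. Every $(l,r)$-regular ensemble with $l,r\ge3$ has a nondegenerate threshold.

A suitable truncation thus has error

- $O(e^{-cn/t^6})$, uniformly in $\epsilon\in[0,1]$;
- $O(e^{-cn|\epsilon-\epsilon_{\rm BP}|^3})$, uniformly in $t$, near a nondegenerate threshold;
- exponentially small in $n$, uniformly in $t$, at every fixed $\epsilon$ with $T_\epsilon<\infty$.

**Theorem 2 (Optimality).** Assume (1).

(a) Let $I\subset[0,\epsilon_{\rm BP})$ be a compact interval of positive length. There is $c_I>0$ with the following property. For every $K$ and all sufficiently large $t$, some $\epsilon\in I$ and $n\in[Kn_0,2Kn_0]$ satisfy $|\mathrm{Err}_K|\ge(c_IK/n)^K$.

(b) Let the threshold be nondegenerate. For every $K$ there is $c_K>0$ with the following property. For all sufficiently large $t$ and every multiple $m\le c_Kt^6$ of $n_0$, some $n\in[Km,2Km]$ and some $\epsilon$ with $\epsilon_{\rm BP}-\epsilon\asymp t^{-2}$ satisfy $|\mathrm{Err}_K|\ge c_K$.

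By (a), the factor $K^K$ in Theorem 1 cannot be replaced by $o(K)^K$. By (b), there is no $K$ for which $T^{6K}$ can be replaced by $o(T^{6K})$.

**Theorem 3 (Calculation).** For a fixed pair satisfying (1), the coefficients $\alpha_0,\dots,\alpha_K$ can be calculated with $O(tK^C)$ arithmetic operations.

## III. Proof of Theorem 1

While the residual graph is large, we write decoding exactly as density evolution with random coefficients, and expand each step. Once the residual graph has small neighborhoods, we sum over these neighborhoods. We begin with this last stage.

### A. Ensembles with small neighborhood graphs

**Lemma 1.** Let $\epsilon\in[0,1]$, $t\ge1$ and $S\ge1$. Let $(\lambda^\circ,\rho^\circ)$ be a degree distribution pair with degrees in $\{1,\dots,D\}$, such that $\nu=\epsilon{\lambda^\circ}'(1){\rho^\circ}'(1)$ satisfies $\sum_{i<t}\nu^i\le3S$.

There are polynomials $\varphi_k$ in the coefficients of a pair $(\tilde\lambda,\tilde\rho)$, determined by $\epsilon,t,D$, for which the following holds. The constants depend only on $D$, and $0^0=1$.

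(i) If the coefficients of $(\tilde\lambda,\tilde\rho)$ are complex numbers within $cS^{-2}$ of those of $(\lambda^\circ,\rho^\circ)$, then $|\varphi_k|\le C(CkS^4)^k$.

(ii) If moreover $(\tilde\lambda,\tilde\rho)$ is the pair of an ensemble with $R$ edges, then the expected number $V$ of erased bits after $t$ iterations satisfies
$$\Big|V/R-\sum_{k<K}\varphi_kR^{-k}\Big|\le(CKS^4/R)^K\qquad(K\ge1).$$

*Proof.* Start from an erased root of degree $i$, with weight $\epsilon\tilde\lambda_i/i$, and reveal edges in breadth-first order. An unmatched socket of a discovered node is *open*. It is *active* if, in addition, its node has depth less than $2t$ and is not a bit received from the channel. Each step matches an active socket of least depth.

Put $h=1/R$. After $k$ steps, the partner is a given open socket of the other side with probability $h/(1-kh)$. It lies in a new check node of degree $i$ with probability $(\tilde\rho_i-in_ih)/(1-kh)$, where $n_i$ such nodes are already discovered. New variable nodes obey the same rule with $\tilde\lambda_i$, and are erased with probability $\epsilon$.

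A history $H$ ends when no socket is active, and it determines whether the root stays erased. There are finitely many histories. Let $|H|$ be the number of steps and $w_H(h)$ the product of the weights, which we also consider for complex arguments.

Let $\gamma\le1/2$ and $M\ge1$. Suppose that $M|h|\le\gamma$ and that the coefficients are within $\gamma$ of the reference ones. In each of the first $M$ steps, the absolute weight of a new node exceeds its reference probability by at most $C\gamma$. The open sockets have total absolute weight at most $C\gamma$.

Put $\theta_{2t}=0$ and $\theta_d=m_d\theta_{d+1}+C_1\gamma$, where $m_d={\rho^\circ}'(1)$ for even $d$ and $m_d=\epsilon{\lambda^\circ}'(1)$ for odd $d$. The hypothesis gives $\theta_d\le C_2S\gamma$. Choose $\gamma=(C_2S)^{-2}$, so that $\theta_d^2\le\gamma$. If $C_1$ was chosen large enough, then for even $d$
$$e^\gamma\big[\rho^\circ(1+\theta_{d+1})+C\gamma\big]\le1+\theta_d .$$
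For odd $d$ the same holds with $1-\epsilon+\epsilon\lambda^\circ$ in place of $\rho^\circ$.

Give a partial history of $k$ steps the potential $e^{\gamma k}\prod(1+\theta_{\rm depth})$, with the product over its active sockets. By the last inequality, a step does not increase the sum of absolute weight times potential. Hence
$$\sum_{|H|\le M}|w_H(h)|e^{\gamma|H|}\le C\qquad(|h|\le\gamma/M).$$
In an actual ensemble with $M/R\le\gamma$, the same argument bounds the total weight of the histories longer than $M$ by $Ce^{-\gamma M}$.

For an integer $q\ge1$, let $F_q(h)$ be the sum of $w_H(h)$ over the histories that leave the root erased and have $q-1<\gamma|H|\le q$. It is analytic and bounded by $Ce^{-q}$ on $|h|\le\gamma^2/q$. Let $\varphi_k$ be the coefficient of $h^k$ in $\sum_qF_q$. Cauchy's estimate and $\sum_qe^{-q}q^k\le Ck!$ give (i).

For (ii) put $Q=\gamma^2R/2$. If $q\le Q$, the Taylor remainder of $F_q$ at $1/R$ is at most $Ce^{-q}(q/Q)^K$. If $q>Q$, the Taylor polynomial of $F_q$ is at most $CKe^{-q}(q/Q)^K$ in modulus. The true total weight of all $q>Q$ is at most $Ce^{-Q}\le CK!\,Q^{-K}$. Summation gives (ii). ∎

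Put $\epsilon_1=1/(2\lambda'(1)\rho'(1))$. For $\epsilon\le\epsilon_1$, Lemma 1 with $S=1$ proves Theorem 1. In the rest of this section $\epsilon\ge\epsilon_1$.

### B. Density evolution with random coefficients

Each BP iteration resolves the same bits as a round of parallel peeling (see also [13]). Indeed, a resolved bit can send an erasure only along an edge through which it was resolved, and the check node of that edge has no unresolved bit left.

Let $\mathcal E_0$ be the set of all edges. Let $\mathcal E_{2s+1}$ consist of the edges of the bits unresolved after $s$ iterations. Let $\mathcal E_{2s+2}$ consist of the edges of $\mathcal E_{2s+1}$ whose check node has at least two edges in $\mathcal E_{2s+1}$. Put $R_j=|\mathcal E_j|$ and $p_j=R_{j+1}/R_j$.

Let $\mathcal F_j$ record the channel output and the socket sets of $\mathcal E_0,\dots,\mathcal E_j$ on both sides. Given $\mathcal F_j$, the matching on $\mathcal E_j$ is uniform, by induction. The sockets of $\mathcal E_{j+1}$ are then determined on one side. On the other side they form a uniform subset of size $p_jR_j$. This *thinned side* is the check side for even $j$ and the variable side for odd $j$.

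For $2\le m\le D$, define an *$m$-block* of stage $j$ as follows. For even $j$ it is a set of $m$ edges of $\mathcal E_j$ at one check node. For odd $j$ it is the edge set of an unresolved bit of degree $m$. The blocks of stage $j+2$ are exactly the blocks of stage $j$ that lie in $\mathcal E_{j+1}$. Let $N_m^{(j)}$ be the number of $m$-blocks. As long as the denominators are nonzero, put
$$a_0=a_1=1,\quad a_{j+2}=p_ja_j,\quad A_j(u)=\sum_{m=2}^DA_j[m]u^{m-1},\quad A_j[m]=\pm\frac{mN^{(j)}_m}{Ea_j^m}.$$
The sign is $(-1)^m$ for even $j$ and $+$ for odd $j$. Then $R_j=Ea_ja_{j+1}$, $A_0=W$ and $\mathbb EA_1=U$.

For $d\ge2$ we have $\sum_{m\ge2}(-1)^mm\binom dm=d$. Hence $\sum_m\pm mN_m^{(j)}=R_j$ for both parities, which is the exact recursion
$$a_{j+1}=A_j(a_j).$$

For a triple $z=(a,A,B)$ define
$$\Phi(z)=(A(a),B,A),\qquad p(z)=B(A(a))/a,\qquad R(z)=EaA(a).$$
The state $Z_j=(a_j,A_j,A_{j+1})$ is $\mathcal F_j$-measurable, with $p(Z_j)=p_j$ and $R(Z_j)=R_j$. It evolves by
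$$Z_{j+1}=\Phi(Z_j)+(0,0,\Delta_j),\qquad \Delta_j[m]=\pm\frac{ma_ja_{j+1}}{a_{j+2}^m}\,\xi_m, \tag{2}$$
where $\xi_m=(N_m^{(j+2)}-p_j^mN_m^{(j)})/R_j$.

Let $b_dR_j$ be the number of nodes on the thinned side with $d\ge2$ edges in $\mathcal E_j$. For each parity, $b$ is a fixed linear function of the numbers $N_m/R=\pm A[m]a^{m-1}/(mA(a))$. This defines $b(z)$ for complex $z$, and $\sum_ddb_d(z)=1$ remains true.

**Lemma 2 (One thinning).** Condition on $\mathcal F_j$ and omit the index $j$.

(i) For real $u$, $\ \mathbb Ee^{u(\xi_m-\mathbb E\xi_m)}\le e^{Cu^2(1-p)/R}$.

(ii) For a multi-index $\mathbf v$ of size $v\ge1$ and $R>2Dv$,
$$\mathbb E\xi^{\mathbf v}=\sum_{i\ge v/2}\mu_{\mathbf v,i}(p,b)R^{-i},$$
where the $\mu_{\mathbf v,i}$ are polynomials. On any fixed bounded set of complex $(p,b)$ with $\sum db_d=1$,
$$|\mu_{\mathbf v,i}|\le(Cv)^i\,|1-p|^{\max(1,v-i)} .$$

Both statements also hold for the channel step, with $R=E$, with $\xi_m=(A_1[m]-U[m])/m$, and with $1-p$ replaced by $1$.

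*Proof.* Reveal the $(1-p)R$ deleted sockets one at a time. Exchanging two sockets changes a block count by at most $C$, so Azuma's inequality gives (i).

Put $h=1/R$. A product of $v$ new block counts is a sum over $v$-tuples of old blocks. Classify a tuple by the partition $\pi$ of $\{1,\dots,v\}$ that records which blocks share a node, by the degrees of these nodes, and by the positions of the blocks in them. There are at most $C^v$ classes for each $\pi$. A class that uses $n_d$ nodes of degree $d$ and $k\le Dv$ sockets contributes, after division by $R^v$,
$$h^{v-|\pi|}\prod_d\prod_{i<n_d}(b_d-ih)\prod_{i<k}\frac{p-ih}{1-ih} \tag{3}$$
to the expectation. Also $\sum_\pi|h|^{v-|\pi|}\le(1+v|h|)^v$. After centering, $\mathbb E\xi^{\mathbf v}$ is therefore a polynomial in $(p,b)$ that is analytic in $h$ and bounded by $C^v$ on $|h|\le1/(2Dv)$. Its coefficient of $h^i$ is at most $C^v(2Dv)^i$.

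Fix a nonnegative rational $b$ with $\sum db_d=1$, and expand in the monomials $h^i(1-p)^w$. Letting $R\to\infty$ gives three restrictions on the monomials that occur.

- For $p=1$ the moment is zero, so $w\ge1$.
- For fixed rational $p$, we have $\mathbb E\xi_m=O(h)$. By (i) the moment is $O(h^{v/2})$, so $i\ge v/2$.
- For $1-p=qh$, with any fixed integer $q\ge0$, we have $\xi=O(h)$. So $i+w\ge v$.

These restrictions are polynomial identities in $b$, so they hold on the whole complex hyperplane. The Schwarz lemma in $p$, together with $v\le2i$, gives (ii).

For the channel step, replace the last product in (3) by $\epsilon^{|\pi|}$ and use Hoeffding's inequality. ∎

### C. Complex perturbations of density evolution

Put $g_s=x_s-x_{s+1}\ge0$, so that $\sum g_s\le1$. Since $f$ is increasing,
$$f(x)\le x\quad\text{on }[x_s,1]\text{ for every }s. \tag{4}$$
Put $S=\min\{T,1/(1-f'(0))\}$ if $f'(0)<1$, and $S=T$ otherwise. Let $\tau\ge1$ be the smaller of $t$ and the first $s$ with $y_s\le\kappa/S$, where $\kappa$ is fixed in the next lemma.

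**Lemma 3.** There are constants $\kappa,\kappa_0\in(0,1/2)$ with the following properties.

(i) For $s\le\tau+1$, we have $x_s\asymp y_s\asymp x_{s+1}$ and $x_s\ge c/S$.

(ii) If $\tau<t$, then $g_\tau\le CS^{-2}$, and $\nu=U'(y_\tau)W'(0)$ satisfies $\sum_{i<t}\nu^i\le3S$.

(iii) If $s\le\tau+1$ and $x_s\le\kappa_0$, then $x_sf'(x_s)\le x_{s+1}$.

*Proof.* On $[0,1]$ we have $x\le W(x)\le\rho'(1)x$.

We first prove (ii), which fixes $\kappa$. Here $x_\tau\le y_\tau\le\kappa/S$, so $\nu\le f'(0)+C\kappa/S$. There are three cases, and in each we take $\kappa$ small.

- If $S=1/(1-f'(0))$, then $\nu\le1-1/(2S)$.
- If $S=T_\epsilon$, then $f'(0)\le f'(x_s)+Cx_s\le1-1/S+C\kappa/S$ for large $s$. Again $\nu\le1-1/(2S)$.
- If $S=t$, then $f(x_\tau)\le x_\tau$ gives $f'(0)\le1+C\kappa/S$. So $\nu\le1+1/t$.

In every case the sum is at most $3S$. Also $g_\tau\le(1-f'(0))x_\tau+Cx_\tau^2\le CS^{-2}$.

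For (i), note that $y_{\tau-1}>\kappa/S$. If $f'(0)\ge1/2$, then $f(x)\ge\epsilon\lambda'(0)x\ge cx$. Otherwise $S\le2$, and $f(x)\ge\epsilon_1x^D$ gives $x_{\tau+2}\ge c$.

For (iii), the polynomial $f(x)/(\epsilon x)$ does not depend on $\epsilon$. On some interval $[0,\zeta]$ with $0<\zeta<1/2$, it is either nonincreasing or strictly increasing. In the first case take $\kappa_0=\zeta$. In the second case, $x_s\le\zeta$ implies $f(\zeta)\le\zeta$ by (4). Then $f'(0)\le1-c$, so $S\le C$, and $x_s\ge c$ by (i). A small enough $\kappa_0$ makes (iii) vacuous. ∎

For $s\le\tau+1$ define
$$\sigma_s=\begin{cases}T^{-3},&x_s>\kappa_0,\\ T^{-3}(Tx_s/\kappa_0)^{1/2},&x_s\le\kappa_0,\end{cases}\qquad \chi_s=(T^3\sigma_s)^{-2},\qquad r_s=g_s+T\sigma_s .$$
We will allow perturbations of order $\sigma_s$ in iteration $s$. The ratio $\sigma_s/x_s$ is nondecreasing, and Lemma 3(i) gives
$$\sigma_s\le Cx_s/T^2,\qquad\chi_s\le C,\qquad r_s\le C(g_s+x_s/T)\le Cx_s. \tag{5}$$
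It also gives $\sigma_s\le C\sigma_{s+1}$ for $s\le\tau$.

Put $J=2\tau+1$. When $j$ and $s$ appear together, $s=\lfloor j/2\rfloor$. Put $(\bar a_j,\bar A_j)=(x_s,W)$ for even $j$, and $(\bar a_j,\bar A_j)=(y_s,U)$ for odd $j$. For a small constant $\eta>0$, let $\mathcal D_j$ be the open set of all values $\hat a_j$ of complex sequences with
$$|\hat a_0-1|<\eta\sigma_0,\qquad|\hat a_{i+1}-\bar A_i(\hat a_i)|<\eta\sigma_{\lfloor i/2\rfloor}.$$
In an expression $C\eta$, the constant $C$ never depends on $\eta$.

**Lemma 4 (Stability).** If $\eta$ is small enough, then $|a-\bar a_j|\le C\eta r_s$ for all $j\le J+1$ and $a\in\mathcal D_j$.

*Proof.* The odd indices follow from the even ones. Put $d_s=|\hat a_{2s}-x_s|$. As long as $d_s\le1$,
$$d_{s+1}\le f'(x_s)d_s+C(d_s^2+\eta\sigma_s). \tag{6}$$

At $\epsilon=1$ the point $1$ is a fixed point with derivative $\lambda'(1)\rho'(0)<1$. So there is $\epsilon_2<1$ such that, for $\epsilon>\epsilon_2$, all $x_s$ exceed $1/2$ and satisfy $f'(x_s)\le1-c$. In that case (6) gives $d_s\le C\eta T^{-3}$, which suffices.

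Let $\epsilon\le\epsilon_2$. We claim that, for $1\le s\le\tau$,
$$f'(x_s)r_s+c_1(\sigma_s+r_s^2)\le(1+\beta_s)r_{s+1},\qquad\beta_s=C\big(g_s+T^{-1}\mathbf 1_{s\le T}\big). \tag{7}$$

On $[x_{\tau+1},x_1]$ we have $f'(x)\ge\epsilon_1\lambda'(x)\rho'(1-\epsilon_2)\ge c$, by the two cases in the proof of Lemma 3(i). Hence
$$g_s\le Cg_{s+1},\qquad r_s\le Cr_{s+1},\qquad f'(x_s)g_s\le(1+Cg_s)g_{s+1}.$$
If $x_s>\kappa_0$, then $\sigma_s\le(1+Cg_s)\sigma_{s+1}$. If $x_s\le\kappa_0$, then Lemma 3(iii) gives $f'(x_s)\le1$ and $f'(x_s)^{1/2}\sigma_s\le\sigma_{s+1}$.

Suppose $s\le T$. Apply (4) at the point $x_s+(1-\epsilon_2)/T$ and use Taylor's formula, as in the proof of Glaeser's inequality. This gives
$$f'(x_s)\le1+C(Tg_s+1/T).$$
In both ranges of $x_s$ we obtain $f'(x_s)T\sigma_s\le(1+Cg_s)T\sigma_{s+1}+Cr_s/T$. Moreover $\sigma_s+r_s^2\le C(g_s+1/T)r_s$. This proves (7) for $s\le T$.

Suppose $s>T$. Then $T=T_\epsilon$, and in both ranges
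$$f'(x_s)\sigma_s\le(1+Cg_s)\Big(1-\frac1{2T}\Big)\sigma_{s+1}.$$
So $f'(x_s)r_s\le(1+Cg_s)r_{s+1}-\sigma_{s+1}/2$. By (5), $\sigma_s+r_s^2\le C\sigma_{s+1}+2g_s^2$. This proves (7) for small $c_1$.

Take a large constant $B_1$ and put $B_{s+1}=(1+\beta_s)B_s$. Since $\sum\beta_s\le C$, the $B_s$ are bounded. For small $\eta$, (6) and (7) give $d_s\le\eta B_sr_s$ by induction. ∎

By (5) we may assume $|a-\bar a_j|\le\bar a_j/2$ on $\mathcal D_j$. For $A(u)=\sum_{m=2}^DA[m]u^{m-1}$ put
$$\|A\|_j=\max_m\frac{|A[m]|\,x_s^{m-1}}{c_2\eta\sigma_s}.$$
Here $c_2$ is so small that $\|A\|_j\le5$ implies $|A(u)|<\eta\sigma_s$ for $|u|\le2\bar a_j$. Note that $\|\cdot\|_{j+1}\le\|\cdot\|_j$. For $u\le5$ define
$$\Omega_j(u)=\{(a,A,B):a\in\mathcal D_j,\ \|A-\bar A_j\|_j<u,\ \|B-\bar A_{j+1}\|_j<u\}.$$
For $j<J$, the map $\Phi$ sends $\Omega_j(u)$ into $\Omega_{j+1}(u)$. On $\Omega_j(5)$ the function $b$ is bounded, $|p|\asymp1$ and $|R|\asymp nx_s^2$.

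The noise of step $j$, and the total noise along the orbit of $\Phi$, are measured by
$$\omega_j(z)=\chi_s|1-p(z)|,\qquad\Psi_j(z)=\sum_{i=j}^{J-1}\omega_i(\Phi^{i-j}z).$$

**Lemma 5.** For small $\eta$, we have $\Psi_j\le C$ on $\Omega_j(5)$. On $\Omega_j(4)$, $\Psi_j$ is $C$-Lipschitz in its last coordinate, for the norm $\|\cdot\|_j$.

*Proof.* Along an orbit of $\Phi$ the two polynomials stay fixed. Let $\hat a_i$ be the first coordinates of the orbit, and put $\ell_s=|\hat a_{2s+2}-\hat a_{2s}|$. We have $|\hat a_{2s+3}-\hat a_{2s+1}|\le C\ell_s$, and each single term $\omega_i$ is bounded. So it suffices to bound $\sum_s\chi_s\ell_s/x_s$. Lemma 4 gives
$$\ell_s\le C(g_s+x_s/T). \tag{8}$$
Also $\sum_{s\le\tau}\chi_sg_s/x_s\le C$, because each term with $x_s\le\kappa_0$ is at most $(x_{s+1}^{-1}-x_s^{-1})/T$.

Let $s_1$ be the first $s\in(T,\tau]$ with $g_s\le c_3x_s/T$, or $\infty$ if there is none. By (8), the terms with $s<s_1$ have a bounded sum.

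If $s_1<\infty$, then $g_{s+1}\le(1-1/T+Cg_s)g_s$ for $s\ge s_1$. For small $c_3$ this gives $\sum_{s\ge s_1}g_s\le CTg_{s_1}\le x_{s_1}/2$. Thus $x_s\asymp x_{s_1}$ from then on.

The segment from $\hat a_{2s}$ to $\hat a_{2s+2}$ lies within $Cg_s+C\eta/T$ of $x_s$. On it, the derivative of the perturbed iteration map differs from $f'$ by at most $C\eta\sigma_s/x_s\le C\eta/T$. For $s\ge s_1$ and small $\eta$ we get
$$\ell_{s+1}\le\Big(1-\frac1{2T}\Big)(1+Cg_s)\ell_s .$$
By (8), the first of the remaining $\ell_s$ is at most $Cx_{s_1}/T$. Their sum is therefore at most $Cx_{s_1}$, which proves $\Psi_j\le C$.

Finally, $\Psi_j$ is the $\ell^1$ norm of a vector-valued analytic function that is bounded on $\Omega_j(5)$. Cauchy's estimate gives the Lipschitz bound. ∎

### D. The expansion

Put $\vartheta=T^6/n$. Until the last paragraph of this section we assume that $K\vartheta$ is less than a small constant.

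**Step 1: the terminal functions.** Let $V_j\in[0,1]$ be the conditional expectation, given $\mathcal F_j$, of the fraction of bits erased after $t$ iterations. We construct analytic functions $G_{J,k}$ on $\Omega_J(5)$, independent of $n$, such that
$$n^{-k}|G_{J,k}|\le C(Ck\vartheta)^k,\qquad\Big|V_J-\sum_{k<K}n^{-k}G_{J,k}(Z_J)\Big|\le(CK\vartheta)^K. \tag{9}$$
The second inequality is required when $Z_J\in\Omega_J(5)$.

If $\tau=t$, take $G_{J,0}=L'(1)\int_0^aA$ and $G_{J,k}=0$ for $k\ge1$. This gives $V_J$ exactly.

If $\tau<t$, the residual graph is a uniform ensemble with $R(Z_J)$ edges in which all bits are erased. By the definition of the $A_j$, its degree distribution pair is
$$\tilde\lambda(u)=\frac{A(au)}{A(a)},\qquad\tilde\rho(u)=1-\frac{B(A(a)(1-u))}{a}.$$
At the state $(y_\tau,U,W)$, these formulas give a degree distribution pair $(\lambda^\circ,\rho^\circ)$ with ${\lambda^\circ}'(1){\rho^\circ}'(1)=U'(y_\tau)W'(0)$.

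The coefficients of $(\tilde\lambda,\tilde\rho)$ are fixed rational functions of the quantities $A[m]a^{m-2}$ and $B[m]A(a)^{m-2}$. The only denominator is $A(a)/a$, whose modulus is $\asymp1$. On $\Omega_J(5)$ these quantities differ from their reference values by at most
$$C\eta(\sigma_\tau/x_\tau+r_\tau+r_{\tau+1})\le C\eta S^{-2},$$
by Lemmas 3 and 4 and by (5).

We now fix $\eta$ so small that Lemma 1 applies, with erasure probability 1 and $t-\tau$ iterations. Put $G_{J,k}=(R/n)^{1-k}\varphi_k(\tilde\lambda,\tilde\rho)$. Since $|R|\ge cn/S^2$ and $S\le T$, Lemma 1 gives (9).

**Step 2: one transition.** Use coordinates for $\Delta_j$ in which $\|\cdot\|_{j+1}$ is the maximum norm. By (2), these coordinates are the $\xi_m$ times analytic factors of modulus at most $Cx_s/\sigma_s$. Note that
$$x_s/\sigma_s\ge c,\qquad(x_s/\sigma_s)^2/|R|\asymp\chi_s\vartheta .$$
Lemma 2 gives an expansion $\mathbb E[\Delta_j^{\mathbf v}\mid\mathcal F_j]=\sum_{i\ge v/2}M_{\mathbf v,i}(Z_j)n^{-i}$. On $\Omega_j(5)$, for $v\ge1$,
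$$n^{-i}|M_{\mathbf v,i}|\le(Cv\vartheta)^i\omega_j^{\,w},\qquad w=\max(1,v-i). \tag{10}$$
Here we used $w\le i$ and $\chi_s\le C$. Define $\mathcal L_0G=G\circ\Phi$ and, for $i\ge1$,
$$\mathcal L_iG(z)=\sum_{1\le|\mathbf v|\le2i}M_{\mathbf v,i}(z)\frac{\partial^{\mathbf v}G(\Phi z)}{\mathbf v!}.$$
The derivatives act on the last coordinate. We need two estimates for these operators.

First let $1\le i\le K$, and apply Cauchy's estimate on the polydisc of radius $i/K$ around $\Phi z$. Since $v\le i+w$ and $w\le i$,
$$(Ci\vartheta)^i\omega_j^w(K/i)^v\le(CK\vartheta)^i(K\omega_j)^w/w!.$$
There are at most $C^i$ multi-indices, so
$$n^{-i}|\mathcal L_iG(z)|\le(CK\vartheta)^i\big(e^{K\omega_j(z)}-1\big)\sup|G|, \tag{11}$$
with the supremum over that polydisc.

Next let $G$ be analytic and bounded by $\|G\|$ on $\Omega_{j+1}(3)$, and extend it by zero. If $Z_j\in\Omega_j(1)$ and $1\le N\le K$, then
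$$\Big|\mathbb E[G(Z_{j+1})\mid\mathcal F_j]-\sum_{i<N}n^{-i}\mathcal L_iG(Z_j)\Big|\le(CK\vartheta)^N\omega_j(Z_j)\|G\|. \tag{12}$$
To see this, replace $G$ by its Taylor polynomial of degree $2N-1$ at $\Phi Z_j$. Its homogeneous term of degree $v$ is at most $\|G\|(\|\Delta_j\|_{j+1}/2)^v$. The error of the replacement is thus at most $C^N\|G\|\,\|\Delta_j\|_{j+1}^{2N}$, both for $\|\Delta_j\|_{j+1}\le1$ and for $\|\Delta_j\|_{j+1}>1$.

By (10) and the smallness of $K\vartheta$, the moments of order $2N$ are at most $(CK\vartheta)^N\omega_j$. The same bound holds for the part $i\ge N$ of each lower moment. This proves (12).

**Step 3: the coefficients.** For $j<J$ and $k\le K$, define analytic functions on $\Omega_j(5)$ by
$$G_{j,k}=\sum_{i=0}^k\mathcal L_iG_{j+1,k-i}. \tag{13}$$
We claim that, for a large constant $M$,
$$n^{-k}|G_{j,k}(z)|\le M(MK\vartheta)^ke^{K\Psi_j(z)}\qquad\text{on }\Omega_j(4-k/K). \tag{14}$$
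For $j=J$ this follows from (9).

For the induction step, the polydisc in (11) lies in $\Omega_{j+1}(4-(k-i)/K)$. On it, $K\Psi_{j+1}\le K\Psi_{j+1}(\Phi z)+Ci$ by Lemma 5. The left side of (14) is therefore at most
$$M(MK\vartheta)^ke^{K\Psi_{j+1}(\Phi z)}\Big[1+\big(e^{K\omega_j(z)}-1\big)\sum_{i\ge1}(C/M)^i\Big].$$
For $M\ge2C$ the bracket is at most $e^{K\omega_j(z)}$. Since $\Psi_j=\omega_j+\Psi_{j+1}\circ\Phi$, this proves (14).

Put $\hat G_j=\sum_{k<K}n^{-k}G_{j,k}$ on $\Omega_j(3)$, and $\hat G_j=0$ elsewhere. By (14) and Lemma 5, $|\hat G_j|\le C^K$. Apply (12) to $G_{j+1,k}$ with $N=K-k$ and sum over $k$. For $Z_j\in\Omega_j(1)$ we get
$$\big|\mathbb E[\hat G_{j+1}(Z_{j+1})\mid\mathcal F_j]-\hat G_j(Z_j)\big|\le(CK\vartheta)^K\omega_j(Z_j). \tag{15}$$

**Step 4: the random path.** Let $j^*$ be the first $j\le J$ with $Z_j\notin\Omega_j(1)$, or $\infty$ if there is none. Write $\bar\jmath=\min(j^*,J)$. For $j<\bar\jmath$ we have $R_j\asymp R_{j+1}\asymp nx_s^2$. For $1\le q\le2D$,
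$$(1-p_i)R_i^{-q/2}\le2\big(R_{i+1}^{-q/2}-R_i^{-q/2}\big).$$
Summation gives
$$\sum_{i\le j}(1-p_i)\,x_{\lfloor i/2\rfloor}^{-q}\le Cx_s^{-q}\qquad(j<\bar\jmath). \tag{16}$$
Use this with $q=1$, separately in the ranges $x_s>\kappa_0$ and $x_s\le\kappa_0$. It follows that
$$\sum_{j<\bar\jmath}\omega_j(Z_j)\le C. \tag{17}$$

Since $\Phi$ preserves the domains, $j^*=j$ requires $\|A_{j+1}-\bar A_{j+1}\|_j\ge1$. The polynomial $A_{j+1}-\bar A_{j+1}$ is the sum of the earlier increments $\Delta_i$ of one parity, together with the channel increment when $j$ is even.

Group the indices $j$ by the dyadic interval $(u/2,u]$ that contains $x_s$. Fix a group, a parity and a coefficient $m$, and sum the increments with $i<\bar\jmath$ up to the end of the group. By Lemma 2 and (16), their conditional means have total modulus at most $Cu^{-m}/n$. Their conditional sub-Gaussian variance parameters total at most $Cu^{2-2m}/n$.

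An exit within the group needs a deviation of at least $cT^{-3}\chi^{-1/2}u^{1-m}$, where $\chi$ is the largest $\chi_s$ in the group. The means account for at most half of this, because $u\ge c/T$ and $\vartheta$ is small. The maximal inequality for exponential supermartingales bounds the probability of such an exit by $C\exp(-c/(\chi\vartheta))$.

A bounded number of groups meet the range $x_s>\kappa_0$, and they have $\chi\le C$. The other groups have $\chi\le C/(Tu)$. Summing over the dyadic $u\ge c/T$ gives
$$\Pr(j^*\le J)\le Ce^{-c/\vartheta}\le(CK\vartheta)^K. \tag{18}$$

**Step 5: conclusion.** By optional stopping, $\mathrm{P_b}(n,\epsilon,t)=\mathbb EV_{\bar\jmath}$. We replace this quantity three times, each time with an error of at most $(CK\vartheta)^K$.

1. By (9), (18) and $|\hat G_j|\le C^K$, it can be replaced by $\mathbb E\hat G_{\bar\jmath}(Z_{\bar\jmath})$.
2. By (15) and (17), this can be replaced by $\mathbb E\hat G_0(Z_0)$.
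3. The state $Z_0$ is $(1,W,U)$ plus the channel increment. By the last part of Lemma 2, estimate (12) holds for this step with $\omega=1$. So $\mathbb E\hat G_0(Z_0)$ can be replaced by a polynomial in $1/n$ of degree less than $K$.

The coefficients of this polynomial do not depend on $n$. Letting $n\to\infty$ at fixed $(\epsilon,t)$ identifies them with the $\alpha_k$. This proves the theorem when $K\vartheta$ is small.

The same limit shows that $|\alpha_k|\le(CkT^6)^k$ for every $k\ge1$. If $K\vartheta\ge c$, we therefore have
$$|\mathrm{Err}_K|\le1+\sum_{1\le k<K}(CK\vartheta)^k\le(C_*K\vartheta)^K .$$
This completes the proof of Theorem 1. ∎

## IV. The threshold and the limits of accuracy

*Proof of Proposition 2.* Let $\epsilon'<\epsilon_{\rm BP}$. Then $f'(0)<1$ at $\epsilon'$, since otherwise $0$ would be repelling for every larger $\epsilon$. By monotonicity, $x_s\to0$ uniformly in $\epsilon\le\epsilon'$. This gives the first statement.

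Let the threshold be nondegenerate, and put $g(x)=x-f(x)$. Choose $\zeta<x^*/4$ such that $f'\le1-c$ on $[0,\zeta]$ for $\epsilon\le\epsilon_{\rm BP}$. For $\epsilon=\epsilon_{\rm BP}-\delta$ with small $\delta>0$,
$$g(x)\asymp(x-x^*)^2+\delta\qquad\text{on }[\zeta,1]. \tag{19}$$
Hence the number of $s$ with $|x_s-x^*|\le\sqrt\delta$ is $\asymp\delta^{-1/2}$. At most $C/d$ indices have $x_s\ge\zeta$ and $d\le|x_s-x^*|\le2d$. Summing over dyadic $d\ge\sqrt\delta$ shows that the orbit enters $[0,\zeta]$ within $C\delta^{-1/2}$ steps. So $T_\epsilon\le C\delta^{-1/2}$.

Now let $\epsilon=\epsilon_{\rm BP}+\delta$. After a bounded number of steps, the orbit is in a neighborhood of $x^*$ on which $g''\ge c$. It decreases to a zero $x_\infty>x^*$ of $g$. Since $g(x^*)\le-c\delta$, strong convexity gives $g'(x_\infty)\ge c\sqrt\delta$. From then on $f'(x_s)\le f'(x_\infty)\le1-c\sqrt\delta$.

For a regular ensemble with $l,r\ge3$, the derivative of $\log(f(x)/x)$ with respect to $\log x$ is
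$$\frac{(l-1)(r-1)}{\sum_{i=0}^{r-2}(1-x)^{-i}}-1 .$$
It decreases from $l-2$ to $-1$ on $(0,1)$, with a strictly negative derivative. So $f(x)/x$ has a unique maximum, which is interior and nondegenerate. Also $f'(0)=0$. ∎

*Proof of Theorem 2.* For a multiple $m$ of $n_0$ and $0\le i<K$, put
$$n_i'=(K+i)m,\qquad q_i=\prod_{j\ne i}\frac{n_i'}{n_i'-n_j'},\qquad\Pi(\epsilon)=\sum_iq_i\mathrm{P_b}(n_i',\epsilon,t).$$
Lagrange interpolation gives $\sum q_i=1$ and $\sum q_i(n_i')^{-k}=0$ for $1\le k<K$. Also $\sum|q_i|\le(4K)^{K-1}/(K-1)!\le(4e)^K$. Therefore
$$|\Pi(\epsilon)-\mathrm{P_b}(\infty,\epsilon,t)|\le(4e)^K\max_i|\mathrm{Err}_K(n_i',\epsilon,t)|. \tag{20}$$

(a) Take $m=n_0$. Then $\Pi$ is a polynomial in $\epsilon$ of degree at most $2Kn_0$. Nothing is decoded at $\epsilon=1$, so $\Pi(1)=1$. Chebyshev's bound on the growth of a polynomial outside an interval gives $\max_I|\Pi|\ge c^K$, where $c$ depends only on $I$ and $n_0$. As $t\to\infty$, $\mathrm{P_b}(\infty,\epsilon,t)\to0$ uniformly on $I$. Now (20) and $K/n_i'\le1$ give (a).

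(b) Let $I_t$ be the interval of those $\epsilon$ for which $x_t\in[x^*/4,x^*/2]$. It lies below $\epsilon_{\rm BP}$ and approaches $\epsilon_{\rm BP}$ as $t\to\infty$. The step counts that follow (19) show that $\delta=\epsilon_{\rm BP}-\epsilon\asymp t^{-2}$ on $I_t$.

For $\epsilon\in I_t$ and $1\le u\le t$ we have $f'(x_u)\ge c$. Hence $g_{u+1}\le(1+Cg_u)f'(x_u)g_u$, and
$$\frac{\partial x_t}{\partial\epsilon}=\sum_{s=1}^t\frac{x_s}{\epsilon}\prod_{u=s}^{t-1}f'(x_u)\ge c\sum_{s=1}^t\frac{g_t}{g_s}\ge c\,\delta^{-3/2}\ge ct^3 .$$
Here we used that $g_t\ge c$, and that at least $c\delta^{-1/2}$ indices have $g_s\le C\delta$. So $I_t$ has length at most $Ct^{-3}$. Across it, $\mathrm{P_b}(\infty,\epsilon,t)=\epsilon L(W(x_t))$ increases by at least a constant $c_4$.

On the other hand, differentiating the law of the erasures and applying the Cauchy–Schwarz inequality gives
$$|\partial_\epsilon\mathrm{P_b}(n,\epsilon,t)|\le\sqrt{\frac{n}{\epsilon(1-\epsilon)}}.$$
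If $m\le c_Kt^6$ with $c_K$ small, then $\Pi$ varies by at most $c_4/2$ on $I_t$. At one endpoint of $I_t$, the left side of (20) is then at least $c_4/4$. This proves (b). ∎

## V. Calculation of the coefficients

*Proof of Theorem 3.* All coefficients vanish at $\epsilon=0$. For fixed $\epsilon>0$ and $t$, all $\bar a_j$ are positive. The expansion (12) can then be applied at all $2t+1$ steps, in small fixed neighborhoods of the states $\bar z_j=(\bar a_j,\bar A_j,\bar A_{j+1})$, with constants that depend on $\epsilon$ and $t$. By Lemma 2, leaving these neighborhoods has exponentially small probability. The $\alpha_k$ are therefore obtained as follows.

1. Run density evolution for $t$ iterations.
2. At $J=2t+1$, put $G_{J,0}=L'(1)\int_0^aA$ and $G_{J,k}=0$ for $k\ge1$.
3. Apply (13) for $j=J-1,\dots,0$, and then once more for the channel step.

The operator $\mathcal L_i$ has order at most $2i$ and rational coefficients. So it suffices to keep the Taylor polynomial of $G_{j,k}$ at $\bar z_j$ up to degree $2(K-k)$. One step then handles truncated power series of degree $O(K)$ in $2D-1$ variables, at a cost of $O(K^C)$.

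The moments of Lemma 2 can also be prepared at this cost. Suppose that sockets are kept independently with probability $u$. The moment generating function of the block counts is then a product of at most $D$ powers of one-node generating functions, and its Taylor coefficients are polynomials in $u$. By (3), replacing each $u^k$ with $\prod_{i<k}(p-ih)/(1-ih)$ gives the required moments. This again involves a bounded number of variables and degrees $O(K)$. ∎

## VI. Outlook

Theorem 1 shows that the accuracy of the expansion is controlled by the sensitivity of density evolution. Under (1) this sensitivity is polynomial in $t$, even when the neighborhood graphs grow exponentially. This answers the question of [3] in an asymptotic sense. We have not estimated $C_*$, so the theorem does not certify the approximation at the block lengths simulated there.

Theorem 2 treats the dependence on $K$ and on $T$ separately. It does not show that the rate $n/T^6$ in the exponential bound is the best possible. It also leaves open the best power of $T$ when the threshold is set by the stability condition, as for $(2,r)$-regular ensembles.

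The exact recursion of Section III-B is special to erasures. A bound of this kind for other binary memoryless symmetric channels would need a different description of the decoder.
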